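# NOISELESS CORRELATION-AWARE SUPPORT RECOVERY: EXPLICIT MATRICES, UNBOUNDED DYNAMIC RANGE AND NEARLY OPTIMAL SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf y[l]=\mathbf A\mathbf x[l]$, $1\le l\le L$, be noiseless i.i.d. snapshots of independent Gaussian sources, taken with one fixed $M\times N$ matrix, $M\le N$. At most $D$ sources are active, each with power at least a known $\tau$. Let $P_k$ be the total power left when the $k$ strongest sources are deleted. We construct $\mathbf A$ deterministically, with a decoder made of linear programs and least squares. For every support with $D\le M^2/\Lambda$, and $\delta\le1/2$, recovery is exact with probability at least $1-\delta$ once
$$L\ge\Lambda\Big(1+\frac{P_{\lfloor M/\Lambda\rfloor}}{M\tau}\Big)^2\log\frac1\delta .$$
Here $\Lambda=(\log N)^{O(1)}$ for a 0/1 matrix, and $\Lambda=N^{o(1)}$ for a linear array with sources on a grid. The $\lfloor M/\Lambda\rfloor$ strongest sources may be arbitrarily strong. Conversely, for every list of powers with minimum $\tau$, every matrix and decoder need $L\ge(P_{2M}/M\tau)^2\log(1/4\delta)$ in the worst case over which sources are active and where. The two bounds agree up to factors $O(\Lambda)$ in sensors and snapshots when $D$ lies between a linear and a quadratic function of the number of sensors. The results are asymptotic, and we have not optimized $\Lambda$.

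***Index Terms*—** Support Recovery, Multiple Measurement Vectors, Khatri-Rao Product, Near–Far Resistance, Deterministic Sensing.

## 1. INTRODUCTION

The covariance of $M$ sensors has about $M^2$ entries, so it can identify many more uncorrelated sources than there are sensors [2, 3]. Pal and Vaidyanathan [1] asked what remains of this when the matrix is fixed and only $L$ snapshots are available. For Gaussian sources they proved that the error probability of a nonnegative LASSO decays exponentially in $L$. Their theorem rests on coherence, however, and covers only $D=O(M)$. It also deteriorates as the strongest sources grow.

Later work passed the linear barrier with random matrices. Fengler, Haghighatshoar, Jung and Caire [4] reach $D\asymp M^2/\log^2(eN/M^2)$, with noise. Their exhaustive-search estimator uses $(p_{\max}/p_{\min})^2(D/M)^2$ snapshots up to logarithms, where $p_{\max}/p_{\min}$ is the dynamic range of the powers. Their polynomial-time guarantee takes $L\gg D$. The bounds for sparse Bayesian learning in [5] also depend on the dynamic range. Ramesh, Murthy and Tyagi [6] found the $(D/M)^2$ law when a new random matrix is drawn for each snapshot. For deterministic nested arrays, the finite-snapshot bounds of [7] depend on source separation and on dynamic range.

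Two questions remain. Can a matrix that one can write down recover every support of nearly $M^2$ sources from as few snapshots as the best matrix? And what is the snapshot count when the powers are very unequal? We answer both in the noiseless model of [1], up to the factor $\Lambda$. Roughly, the $M$ strongest sources cost nothing, and the count is the square of the remaining power per sensor, measured in units of $\tau$. Theorem 1 attains this with one explicit matrix, and Theorem 2 gives the converse for all matrices. We know of no earlier guarantee for nearly $M^2$ sources that is free of the dynamic range, even for random matrices. Insensitivity to strong interferers is called near–far resistance in multiuser detection [8].

The idea is to apply the squared-coherence argument of [1] inside the cells of a hash table, at every scale. Rows and columns of the table are measured separately, and their cross-correlations reveal the cells, as in a coprime array [3]. The main step is Lemma 7, which shows that the Khatri-Rao product stays well conditioned *after whitening*, however large the strongest powers are. This turns a deterministic stability bound into a coordinatewise error bound at the right noise level.

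Several tools are borrowed. Hashing followed by an inner matrix appears in [9, 10], residues modulo primes in [11], and condensers for transform sampling in [12]. Our hash functions come from the dispersers of [13], and from Trevisan's argument [14] with the weak designs of [15]. The last decoding step is weighted covariance matching [16]. We do not need the restricted isometry property, for which the best explicit matrices we know reach order $m^{2/3-o(1)}$ with $m$ rows [17].

*Notations:* $[N]=\{1,\dots,N\}$, $N\ge4$, and $n=\lceil\log_2N\rceil$. For a vector $h$, $h^*_i$ is its $i$th largest magnitude and $h_E$ is its restriction to $E$. For $\nu\ge0$ we write $\nu(E)=\sum_{i\in E}\nu_i$ and $P_k(\nu)=\sum_{i>k}\nu_i^*$. The pseudoinverse is $\mathbf G^+$ and the Khatri-Rao product is $\odot$. A *scale* is a number $s\in\{1,2,4,\dots\}$ with $s\le N$. There are at most $2n$ scales.

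## 2. REVIEW OF THE CORRELATION-AWARE MODEL

We observe $\mathbf y[l]=\mathbf A\mathbf x[l]$, $1\le l\le L$, under two assumptions.

**A1** The entries $x_i[l]$ are independent, with $x_i[l]\sim\mathcal N(0,p_i)$. If $\mathbf A$ is complex, they are circular complex Gaussians of variance $p_i$.

**A2** The support $S_0=\{i:p_i>0\}$ has at most $D$ elements, where $D\ge1$, and $p_i\ge\tau>0$ on $S_0$.

The decoder is given $\tau$ and the target error probability $\delta$. It knows neither $D$ nor the powers. A *linear array* is a matrix with entries $\exp(2\pi\sqrt{-1}\,\xi_mj)$, where $\xi_m\in[0,1)$. It models sensors at $N\xi_m$ half-wavelengths and sources on a uniform grid of $N$ direction sines.

**The Limit of Coherence:** The vectorized covariance is $(\mathbf A\odot\mathbf A)p$ for real $\mathbf A$. If $\mathbf A$ has coherence $\mu$, then $\mathbf A\odot\mathbf A$ has coherence $\mu^2$. This gives the condition $D<\frac12(1+\mu^{-2})$ of [1], where $N>M^2$. The Welch bound [18] then forces $\mu^{-2}\le M+1$, so $D<M/2+1$ for every matrix.

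**Beams:** A *beam* is a vector $\alpha$ in the row space of $\mathbf A$. Its output $\alpha^T\mathbf x[l]$ can be computed from $\mathbf y[l]$. We will design the row space directly.

## 3. CONSTRUCTION OF THE MEASUREMENT MATRIX

### 3.1. Hash Systems

Let $\lambda\ge100n$. A *hash system with loss $\lambda$* assigns to each scale $s$ a list $\mathcal F_s$ of at most $\lambda$ pairs $(f,g)$. Each of $f$ and $g$ maps $[N]$ to a set of at most $\lambda s$ labels. We require:

> For every $E\subseteq[N]$ with $|E|\ge s^2$, some pair in $\mathcal F_s$ takes at least $s^2/\lambda$ distinct values $(f(i),g(i))$ on $E$.

For $s=1$ and for $s^2>N$ we use a single pair of constant maps.

Given a pair, let $\mathrm{row}(j)=\{i:f(i)=f(j)\}$ and $\mathrm{col}(j)=\{i:g(i)=g(j)\}$. Their intersection is $\mathrm{cell}(j)$ and their union is $\mathrm{cross}(j)$.

We use two standard facts. The $t$th prime is at most $2t\log_2(2t)$. Two distinct elements of $[N]$ are congruent modulo at most $n$ primes.

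**Lemma 1.** *Hash systems can be constructed deterministically in time $\mathrm{poly}(N,\lambda)$*

*(a) with $\lambda=n^{O(1)}$;*

*(b) with $\lambda=\exp(O(n^{2/3}\log n))$, and with every map at scale $s$ of the form $i\mapsto i\bmod m$, $m\le s$.*

*Proof.* Fix $s$ with $s^2\le N$.

(a) The disperser theorem of [13] gives a constant $c$ with the following property. For $0\le m\le n$ there is a polynomial-time map $\Gamma:\{0,1\}^n\times[d]\to[B]$, with $d\le n^c$ and $B\ge2^m/n^c$, such that $|\Gamma(E\times[d])|\ge B/2$ whenever $|E|\ge2^m$.

Take $2^m=s^2$, so that $B\le2ds^2$. Write each of the $d$ maps $\Gamma(\cdot,\omega)$ as two digits $(f,g)$ in base $\lceil\sqrt B\rceil$. On any $E$ with $|E|\ge s^2$, one of these maps takes at least $B/(2d)\ge s^2/(2n^{2c})$ values.

(b) Let $\ell$ be the least prime with $\ell^3\ge n$, and let $Q$ be the $2^\ell$th prime. Then $2^\ell\le Q\le2^{\ell+1}(\ell+1)$. Let $r$ be the largest even integer with $Q^r\le s^2$, so that $r\le n/\ell\le\ell^2$. If $r=0$, use constant maps.

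Otherwise split $[r]$ into consecutive groups, each taking half of the remaining indices, rounded up. Give each group its own copy of the plane $\mathbb F_\ell^2$, and give its members distinct nonvertical lines $I_i$. The planes have $d=O(\ell^2\log r)$ points in total. If $u$ indices remained when the group of $i$ was formed, then
$$\sum_{j<i}2^{|I_i\cap I_j|}\le(r-u)+2(\lceil u/2\rceil-1)\le r-1.\tag{1}$$

For $\omega\in\{0,1\}^d$, let the $\ell$ bits of $\omega$ on $I_i$ select $q_i(\omega)$ from the first $2^\ell$ primes. Let $f$ be reduction modulo $q_1\cdots q_{r/2}$, and let $g$ be reduction modulo $q_{r/2+1}\cdots q_r$. Both moduli are at most $s$.

Let $|E|\ge s^2$. Take $X$ uniform on $E$ and $\omega$ uniform and independent of $X$. Put $Z_i=X\bmod q_i(\omega)$. Fix $i$ and the bits outside $I_i$. By (1), as the other bits vary, $q_1,\dots,q_{i-1}$ range over at most $r-1$ primes. Let $Y$ list the residues of $X$ modulo these primes. Then $Y$ has at most $Q^{r-1}$ values, and $(Y,\omega)$ determines $Z_1,\dots,Z_{i-1}$.

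The prime $q_i$ is uniform and independent of $(X,Y)$. Hence the collision probability of $Z_i$ given $(Y,\omega)$ has mean at most
$$Q^{r-1}/|E|+n2^{-\ell}\le(n+1)2^{-\ell}.$$
Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the entropy of $Z_i$ given $(Z_1,\dots,Z_{i-1},\omega)$ is therefore at least $\ell-\log_2(n+1)$ bits.

Sum over $i$. Since $(f,g)$ determines all the $Z_i$, for some $\omega$ the number of its values on $E$ is at least
$$\Big(\frac{2^\ell}{n+1}\Big)^r\ge\frac{s^2}{Q^2\,[2(\ell+1)(n+1)]^r}.$$
This denominator and the number $2^d$ of pairs are both $\exp(O(n^{2/3}\log n))$. ∎

### 3.2. Nulling Beams

Let $\kappa\ge1$ and $\rho=\lambda^5\kappa\le N$. For every scale with $s^2\le\rho$, every $(f,g)\in\mathcal F_s$, and every $q$ among the first $t_s=\lceil\sqrt\rho/s\rceil$ primes, partition $[N]$ by the label $(f(i),g(i),i\bmod q)$. Call this list of partitions $\mathcal P_\kappa$. Let $\mathcal B_\kappa$ be the span of the indicators of all their classes.

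Since $q\le6nt_s$ and $t_s\le2\sqrt\rho/s$, the total number of labels is at most
$$2n\cdot\lambda\cdot\lambda^2\cdot24n\rho\le\lambda^{10}\kappa.\tag{2}$$

**Lemma 2.** *Let $J\subseteq[N]$ with $|J|\le\kappa$.*

*(a) Every $h\perp\mathcal B_\kappa$ satisfies $\|h\|_2\le\|h_{J^c}\|_1/\sqrt\kappa$.*

*(b) For each $j\in J$ there is $b\in\mathcal B_\kappa$ with $b_j=1$, $b=0$ on $J\setminus\{j\}$, and $b_i^2\le1/\kappa$ off $J$. It can be found by linear programming.*

*Proof.* (a) Let $s^2\le\rho$ and let $E$ index the $s^2$ largest magnitudes of $h$. For some pair, $E$ meets at least $s^2/\lambda$ cells. So some $j\in E$ has $\|h_{\mathrm{cell}(j)}\|_1\le\lambda\|h\|_1/s^2$.

For each of the $t_s$ primes $q$, the entries $h_i$ with $i\in\mathrm{cell}(j)$ and $i\equiv j\pmod q$ sum to zero. Adding these equations gives $t_s|h_j|\le n\|h_{\mathrm{cell}(j)}\|_1$. Therefore
$$h^*_{s^2}\le n\lambda\|h\|_1/(s\sqrt\rho).$$
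There are $3s^2$ ranks in $[s^2,4s^2)$. The ranks above $\rho$ contribute at most $\|h\|_1^2/\rho$ to $\|h\|_2^2$. Hence
$$\|h\|_2^2\le(6n^3\lambda^2+1)\|h\|_1^2/\rho\le\|h\|_1^2/(4\kappa).$$
It follows that $\|h_J\|_1\le\|h\|_1/2$, so $\|h\|_1\le2\|h_{J^c}\|_1$. This proves (a).

(b) By (a) and the Hahn–Banach theorem, there is $\psi$ supported on $J^c$, with $\|\psi\|_\infty\le\kappa^{-1/2}$, such that $h_j=\psi^Th$ for all $h\perp\mathcal B_\kappa$. Take $b=e_j-\psi$. ∎

### 3.3. The Matrix

Assume $\lambda^{24}\le M\le N$, and put
$$R=M/\lambda^{13},\qquad k=\lfloor R/\lambda^4\rfloor .$$
A *view* is a triple $(s,f,g)$ with $s\le R/2$ and $(f,g)\in\mathcal F_s$. For each view, refine every partition in $\mathcal P_{R/s}$ by $f$, and separately by $g$. **The rows of $\mathbf A$ are the indicators of the classes of these refined partitions.** By (2), the number of labels is at most
$$2n\cdot\lambda\cdot2\lambda s\cdot\lambda^{10}R/s\le M.$$

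With the system of Lemma 1(b), each refined partition consists of the residue classes modulo some $m$, and $m$ is at most its number of labels. The indicators of these classes span the same complex space as the responses of $m$ sensors at $\xi=0,1/m,\dots,(m-1)/m$. The union of these uniform subarrays is a linear array with at most $M$ sensors, and its output determines $\mathbf A\mathbf x[l]$. Taking $\sqrt2$ times the real part gives the real model with the same powers. It therefore suffices to analyze the real 0/1 matrix.

Let $H\subseteq[N]$ be a set of $2k$ indices to be nulled. A view is *usable for $j$* if $J=(H\cap\mathrm{cross}(j))\cup\{j\}$ has at most $R/s$ elements. In that case take $b\in\mathcal B_{R/s}$ from Lemma 2(b), and define
$$\alpha=b\cdot\mathbf 1_{\mathrm{row}(j)},\qquad\beta=b\cdot\mathbf 1_{\mathrm{col}(j)}\qquad\text{(entrywise products).}$$
Both are beams, and they satisfy
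$$\alpha_j=\beta_j=1,\qquad\alpha=\beta=0\text{ on }H\setminus\{j\},\qquad\alpha_i^2,\beta_i^2\le s/R\quad(i\ne j).\tag{3}$$
The products $\alpha_i\beta_i$ are nonnegative and vanish outside $\mathrm{cell}(j)$. The view with $s=1$ is usable for every $j$, and it has $\alpha=\beta$.

**Lemma 3.** *Let $s\le R/2$ be a scale, let $|E|\ge s^2$, and let $\nu,\nu'$ be nonnegative vectors. There are a view of scale $s$ and a set $E'\subseteq E$ of at least $s^2/(2\lambda)$ indices, lying in different cells, with the following properties. For each $j\in E'$ the view is usable, and*
$$\nu(\mathrm{cross}(j))\le\lambda^3\|\nu\|_1/s,\qquad\nu(\mathrm{cell}(j))\le\lambda^2\|\nu\|_1/s^2 .$$
*The same bounds hold for $\nu'$.*

*Proof.* Choose a pair for which $E$ meets at least $s^2/\lambda$ cells. Normalize each nonzero vector among $\nu,\nu',\mathbf 1_H$ to total mass one, and add them.

At most $6s/\lambda^3$ rows have mass above $\lambda^3/(2s)$, and each row has at most $\lambda s$ cells. The same holds for columns. At most $3s^2/\lambda^2$ cells have mass above $\lambda^2/s^2$. Discarding all of these removes at most $15s^2/\lambda^2\le s^2/(2\lambda)$ cells.

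Take one element of $E$ from each remaining cell that meets $E$. The stated bounds hold. The view is usable because $2k\lambda^3/s+1\le R/s$. ∎

## 4. ANALYSIS OF THE DECODER

Split the snapshots into $n+3$ batches of size $L_0=\lfloor L/(n+3)\rfloor$. Write $\langle\cdot\rangle$ for the average over the current batch. Put
$$\varepsilon=\lambda\sqrt{\log(1/\delta)/L},\qquad c(\alpha,\beta)=\sum_ip_i\alpha_i\beta_i,\qquad\hat c(\alpha,\beta)=\langle(\alpha^T\mathbf x)(\beta^T\mathbf x)\rangle .$$

**Step 1: find the strong sources.** For each snapshot of the first batch, let $\hat{\mathbf x}$ minimize the $\ell_1$ norm subject to $\mathbf A\hat{\mathbf x}=\mathbf y$. Let $H$ index the $2k$ largest scores $v_j=\langle\hat x_j^2\rangle$.

On each of the next $n$ batches, compute $v_j=\hat c(\alpha,\alpha)$, where $\alpha$ is the scale-1 beam for $j$ and the current $H$. Then replace $H$ by the indices of the $2k$ largest scores.

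**Step 2: bound the powers from above.** On a new batch, minimize over the views usable for $j$:
$$U_j=\min\Big\{\hat c(\alpha,\beta)+2\varepsilon\sqrt{\hat c(\alpha,\alpha)\hat c(\beta,\beta)}\Big\}.$$
Let $T=\{j:U_j\ge\tau\}$.

**Step 3: fit the whitened covariance.** Let $\mathbf G=\mathbf A_T\,\mathrm{diag}(\sqrt{U_T})$, where $\mathbf A_T$ consists of the columns in $T$. Let $\boldsymbol\Pi=\mathbf G^+\mathbf G$ be the projector onto the row space of $\mathbf G$. Let $\mathbf F=(\boldsymbol\Pi\odot\boldsymbol\Pi)^T(\boldsymbol\Pi\odot\boldsymbol\Pi)$, so that $F_{ij}=\Pi_{ij}^2$. On the last batch compute
$$v_i=\langle(\mathbf G^+\mathbf y)_i^2\rangle,\qquad\hat p_j=U_j(\mathbf F^+v)_j .$$
Output $\{j\in T:\hat p_j>\tau/2\}$.

For the analysis define
$$\eta=P_k(p)+M\tau,\qquad\theta=\lambda^8\eta/R=\lambda^{21}\eta/M .$$
Throughout this section assume $\delta\le1/2$, $D\le M^2/\lambda^{48}$ and $L\ge\lambda^{48}(\eta/M\tau)^2\log(1/\delta)$. These imply
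$$\sqrt D\le R/\lambda^{11},\qquad\varepsilon\theta\le\tau/\lambda^2,\qquad\varepsilon\le\lambda^{-2}.\tag{4}$$

### 4.1. Concentration Inequality

The following bound is standard.

**Lemma 4.** *Let $\mathbf W$ be symmetric, let $0<\varepsilon\le1$, and average over $L_0$ independent standard Gaussian vectors $\mathbf g$. Then*
$$\mathbb P\big(|\langle\mathbf g^T\mathbf W\mathbf g\rangle-\mathrm{tr}\,\mathbf W|>\varepsilon\|\mathbf W\|_F\big)\le2e^{-\varepsilon^2L_0/8}.$$

*Proof.* Normalize $\|\mathbf W\|_F=1$ and diagonalize. For a standard normal $g$ and $|u|\le1/4$ we have $\log\mathbb Ee^{u(g^2-1)}\le2u^2$. Apply the Chernoff bound with $u=\pm\varepsilon/4$. ∎

We apply Lemma 4 to every $\langle x_i^2\rangle$ in the first batch, to every $\hat c$ in Steps 1 and 2, and to every $\hat p_j$. Each is the average of a quadratic form whose coefficients depend only on earlier batches. Let $\mathcal E$ be the event that all of them obey the bound of Lemma 4. On $\mathcal E$, in particular,
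$$|\hat c(\alpha,\beta)-c(\alpha,\beta)|\le\varepsilon\sqrt{c(\alpha,\alpha)c(\beta,\beta)}.\tag{5}$$

There are at most $(6n\lambda+n+2)N\le\lambda^2N/2$ such forms. Since $L_0\ge L/(8n)$, we have $\varepsilon^2L_0/8\ge\lambda\log(1/\delta)$. Conditioning on the earlier batches and taking a union bound gives
$$\mathbb P(\mathcal E^c)\le\lambda^2N\delta^\lambda\le\delta.\tag{6}$$
The rest of the analysis is deterministic on $\mathcal E$.

### 4.2. Removing the Dynamic Range

**Lemma 5.** *On $\mathcal E$, the final set of Step 1 satisfies $p(H^c)\le40\eta$.*

*Proof.* Let $H^*$ index the $k$ largest powers. Suppose that, for some $\Delta\ge0$, the scores satisfy
$$p_i/4-\Delta\le v_i\le3p_i+2\Delta\quad\text{for all }i,\tag{7}$$
and let $H$ index the $2k$ largest. The set $H\setminus H^*$ has at least $k$ elements, so one of them has power at most $\eta/k$. Its score is at most $3\eta/k+2\Delta$. No $j\in H^*\setminus H$ has a larger score, so each has $p_j\le12\eta/k+12\Delta$. Therefore
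$$p(H^c)\le13\eta+12k\Delta.\tag{8}$$

In the first batch, $h=\hat{\mathbf x}-\mathbf x$ is orthogonal to $\mathcal B_R$. Put $K=[N]\setminus H^*$. Lemma 2(a) gives $\|h_{H^*}\|_1\le\sqrt{k/R}\,\|h_K\|_1\le\frac12\|h_K\|_1$. Minimality of $\hat{\mathbf x}$ gives $\|h_K\|_1\le\|h_{H^*}\|_1+2\|\mathbf x_K\|_1$. Hence $\|h_K\|_1\le4\|\mathbf x_K\|_1$, and Lemma 2(a) yields
$$\|h\|_2^2\le16N\|\mathbf x_K\|_2^2/R.$$
On $\mathcal E$ we have $p_i/2\le\langle x_i^2\rangle\le3p_i/2$. Thus $\langle\|h\|_2^2\rangle\le24N\eta/R$, and (7) holds with $\Delta=24N\eta/R$. By (8), the first set satisfies $p(H^c)\le14N\eta$.

In each later round, (3) gives $p_j\le c(\alpha,\alpha)\le p_j+p(H^c)/R$. By (5), condition (7) holds with $\Delta=p(H^c)/R$. The new set $H'$ then satisfies $p(H'^c)\le13\eta+p(H^c)/2$. After $n$ rounds the bound is $26\eta+14N\eta/2^n\le40\eta$. ∎

### 4.3. Upper Bounds on the Powers

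**Lemma 6.** *On $\mathcal E$ we have $p_j\le U_j\le2p_j+\theta$ for all $j$. In particular $S_0\subseteq T$. Moreover,*
$$|T\setminus H|\le4\lambda^2D,\qquad U(T\setminus H)\le\lambda^4\eta .$$

*Proof.* By (5), the quantity minimized in Step 2 lies between $c(\alpha,\beta)$ and
$$c(\alpha,\beta)+4\varepsilon\sqrt{c(\alpha,\alpha)c(\beta,\beta)}.$$
Since $\alpha_i\beta_i\ge0$, we have $c(\alpha,\beta)\ge p_j$, and so $U_j\ge p_j$. The scale-1 view gives $U_j\le(1+4\varepsilon)(p_j+40\eta/R)\le2p_j+\theta$.

Let $E\subseteq T\setminus H$ with $|E|\ge s^2$ and $s\le R/2$. Apply Lemma 3 with $\nu=p\cdot\mathbf 1_{H^c}$ and $\nu'=\mathbf 1_{S_0}$, and take $j\in E'$. By (3) and Lemma 5, both $c(\alpha,\alpha)$ and $c(\beta,\beta)$ are at most
$$p_j+\frac sR\cdot\frac{40\lambda^3\eta}s\le p_j+\theta .$$
Also $p_j\le c(\alpha,\beta)\le\nu(\mathrm{cell}(j))$, because $j\notin H$. By (4), $U_j\le2\nu(\mathrm{cell}(j))+\tau/2$. Since $U_j\ge\tau$,
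$$U_j\le4\nu(\mathrm{cell}(j))\le160\lambda^2\eta/s^2.\tag{9}$$

Let $s_0$ be the least scale above $\lambda\sqrt D$, so that $s_0\le2\lambda\sqrt D\le R/2$. Suppose $|T\setminus H|\ge s_0^2$. At scale $s_0$, the selected cell contains at most $\lambda^2D/s_0^2<1$ active sources, hence none. Then (9) gives $U_j\le0$, a contradiction. This proves the bound on $|T\setminus H|$.

For each scale with $s^2\le|T\setminus H|$, apply (9) to the $s^2$ largest entries of $U_{T\setminus H}$. The entry of rank $s^2$ is then at most $160\lambda^2\eta/s^2$. Summing over the ranks in $[s^2,4s^2)$ and over the scales gives $U(T\setminus H)\le960n\lambda^2\eta\le\lambda^4\eta$. ∎

### 4.4. Conditioning After Whitening

**Lemma 7.** *On $\mathcal E$, every $u\in\mathbb R^T$ satisfies*
$$\sum_{i\in T}\Big(\frac{U_iu_i}{U_i+\theta}\Big)^2\le4\lambda^2\,u^T\mathbf Fu .$$
*In particular $\mathbf F$ is invertible.*

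*Proof.* Put $z_i=U_iu_i$, $w_i=z_i/(U_i+\theta)$ and $\mathbf Z=\boldsymbol\Pi\,\mathrm{diag}(u)\boldsymbol\Pi$. Then $\|\mathbf Z\|_F^2=u^T\mathbf Fu$.

Let $s^2\le|T|$. Since $|T|\le4\lambda^2D+2k$, (4) gives $s\le R/2$. Apply Lemma 3 to the indices of the $s^2$ largest $|w_i|$, with $\nu=U\cdot\mathbf 1_{T\setminus H}$ and $\nu'=|z|\cdot\mathbf 1_{T\setminus H}$.

For $j\in E'$, with beams $\alpha$ and $\beta$, define
$$\alpha^{(j)}=(\sqrt{U_i}\,\alpha_i)_{i\in T},\qquad\beta^{(j)}=(\sqrt{U_i}\,\beta_i)_{i\in T}.$$
These vectors lie in the row space of $\mathbf G$, so $\boldsymbol\Pi$ fixes them. By (3) and Lemma 6, their squared norms are at most
$$U_j+\frac sR\cdot\frac{\lambda^3\cdot\lambda^4\eta}s\le U_j+\theta .$$
The entries of $U$ on $H\setminus\{j\}$ do not appear, because the beams vanish there. For the same reason,
$$|\alpha^{(j)T}\mathbf Z\beta^{(j)}|=\Big|\sum_{i\in T}z_i\alpha_i\beta_i\Big|\ge|z_j|-\frac sR\cdot\frac{\lambda^2\|z_{T\setminus H}\|_1}{s^2}.$$
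Therefore
$$\frac{|\alpha^{(j)T}\mathbf Z\beta^{(j)}|}{\|\alpha^{(j)}\|_2\|\beta^{(j)}\|_2}\ge w^*_{s^2}-\frac{\lambda^2\|z_{T\setminus H}\|_1}{sR\theta}.$$

Distinct elements of $E'$ differ in row or in column. Hence their vectors $\alpha^{(j)}$, or their vectors $\beta^{(j)}$, have disjoint supports. The matrices $\alpha^{(j)}\beta^{(j)T}$, $j\in E'$, are thus orthogonal in the Frobenius inner product. Bessel's inequality and $|E'|\ge s^2/(2\lambda)$ give
$$s\,w^*_{s^2}\le\sqrt{2\lambda}\,\|\mathbf Z\|_F+\frac{\lambda^2\|z_{T\setminus H}\|_1}{R\theta}.$$
We have $\|w\|_2^2\le\sum_s3s^2(w^*_{s^2})^2$ and $6n\le\lambda/2$, so
$$\|w\|_2\le\lambda\|\mathbf Z\|_F+\frac{\lambda^3\|z_{T\setminus H}\|_1}{R\theta}.\tag{10}$$

By Lemma 6 and Cauchy–Schwarz, $\|z_{T\setminus H}\|_1\le\|w\|_2(\lambda^4\eta+2\lambda\sqrt D\,\theta)$. By (4), the last term of (10) is at most
$$\|w\|_2\big(1/\lambda+2\lambda^4\sqrt D/R\big)\le\|w\|_2/2 .$$
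Hence $\|w\|_2\le2\lambda\|\mathbf Z\|_F$. ∎

### 4.5. Probability of Support Recovery

**Theorem 1.** *For $M\le N$, one can construct deterministically, in time polynomial in $N$,*

*(a) a 0/1 matrix with at most $M$ rows, with $\Lambda=(\log N)^{O(1)}$, and*

*(b) a linear array with at most $M$ sensors, with $\Lambda=\exp\big(O((\log N)^{2/3}\log\log N)\big)$,*

*each having the following property. Assume (A1–A2), $0<\delta\le1/2$, $D\le M^2/\Lambda$, and*
$$L\ge\Lambda\Big(1+\frac{P_{\lfloor M/\Lambda\rfloor}(p)}{M\tau}\Big)^2\log\frac1\delta .$$
*Then, with probability at least $1-\delta$, the decoder outputs exactly $S_0$, and*
$$|\hat p_j-p_j|\le\sqrt{\frac{\Lambda\log(1/\delta)}L}\,\Big(p_j+\frac{P_{\lfloor M/\Lambda\rfloor}(p)}M\Big)\qquad\text{for all }j\in S_0.$$
*The decoder uses $\mathrm{poly}(N,L)$ linear programs of polynomial size, together with linear algebra.*

*Proof.* Take $\Lambda=\lambda^{48}$, with $\lambda$ from Lemma 1. If $M^2<\Lambda$ there is nothing to prove. Otherwise Section 3.3 applies, and $\lambda\le N$. Since $k\ge\lfloor M/\Lambda\rfloor$, the standing assumptions of this section hold. By (6), it suffices to work on $\mathcal E$.

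By Lemma 6, $\mathbf y=\mathbf G\tilde{\mathbf x}$, where $\tilde x_i=x_i/\sqrt{U_i}$ for $i\in T$. Given the earlier batches, these entries are independent with variances $p_i/U_i\le1$. Since $\mathbf G^+\mathbf y=\boldsymbol\Pi\tilde{\mathbf x}$, the conditional mean of $v$ is $\mathbf F(p_i/U_i)_{i\in T}$. So $\hat p_j$ has conditional mean $p_j$.

Put $u=\mathbf F^{-1}e_j$. Then
$$\hat p_j=U_j\big\langle\tilde{\mathbf x}^T\boldsymbol\Pi\,\mathrm{diag}(u)\boldsymbol\Pi\tilde{\mathbf x}\big\rangle,\qquad\|\boldsymbol\Pi\,\mathrm{diag}(u)\boldsymbol\Pi\|_F^2=u^T\mathbf Fu=u_j .$$
Keeping only the $j$th term in Lemma 7 gives $U_j\sqrt{u_j}\le2\lambda(U_j+\theta)$. Expressing the form in standard Gaussians cannot increase its Frobenius norm, since the variances are at most one. Thus, on $\mathcal E$,
$$|\hat p_j-p_j|\le2\lambda\varepsilon(U_j+\theta)\le4\lambda\varepsilon(p_j+\theta)\le\frac4\lambda(p_j+\tau).\tag{11}$$

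As $\lambda\ge100$, we have $\hat p_j<\tau/2$ on $T\setminus S_0$ and $\hat p_j>\tau/2$ on $S_0$. For the error bound, substitute $\varepsilon$ and $\theta$ into the middle bound of (11), and use $\tau\le p_j$ on $S_0$. ∎

## 5. LIMITS FOR ARBITRARY MATRICES

A *power profile* is a list $\gamma_1\ge\dots\ge\gamma_D=\tau>0$ with $D\le N$. Let $\mathcal C(\gamma)$ be the set of power vectors obtained by placing any subset of these sources at distinct positions.

**Theorem 2.** *Let $\mathbf A$ be any real or complex $M\times N$ matrix, and assume (A1).*

*(a) Suppose a decoder, which may know $\gamma$ and use unlimited computation, finds the support with probability at least $1-\delta$ for every $p\in\mathcal C(\gamma)$. Then*
$$L\ge\Big(\frac{P_{2M}(\gamma)}{M\tau}\Big)^2\log\frac1{4\delta}.$$

*(b) If $N>M^2$, there are two power vectors with different supports that give the same distribution of $\mathbf y$. Each has at most $M^2+1$ nonzero entries, all in $[1,3]$.*

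*Proof.* (a) We may assume $D>2M$. Place $\gamma_1,\dots,\gamma_{D-1}$ on the columns $\mathbf a_1,\dots,\mathbf a_{D-1}$, and let $\boldsymbol\Sigma$ be the resulting covariance. Put $q_i=\mathbf a_i^H\boldsymbol\Sigma^+\mathbf a_i$. Then $\sum_{i<D}\gamma_iq_i=\mathrm{rank}\,\boldsymbol\Sigma\le M$.

Fewer than $2M$ indices have $\gamma_iq_i>1/2$. The other indices $i<D$ therefore carry total power at least $P_{2M}(\gamma)$, and one of them has $q_i\le M/P_{2M}(\gamma)$. For this $i$, let
$$\boldsymbol\Sigma_0=\boldsymbol\Sigma-\gamma_i\mathbf a_i\mathbf a_i^H,\qquad\boldsymbol\Sigma_1=\boldsymbol\Sigma_0+\tau\mathbf a_i\mathbf a_i^H .$$
These come from members of $\mathcal C(\gamma)$ with different supports.

Since $\boldsymbol\Sigma_0\succeq\boldsymbol\Sigma/2$, the two covariances have the same range. After whitening they differ in one direction only, by the variance ratio $1+x$, where
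$$x=\tau\,\mathbf a_i^H\boldsymbol\Sigma_0^+\mathbf a_i\le2M\tau/P_{2M}(\gamma).$$
The Hellinger affinity $\varrho$ for one snapshot satisfies $\varrho^2\ge4(1+x)/(2+x)^2\ge e^{-x^2/4}$, in both the real and the complex case. By Le Cam's inequality, the two error probabilities sum to at least $\varrho^{2L}/2$. Hence $4\delta\ge e^{-Lx^2/4}$, which proves (a).

(b) This is the usual dimension count. Any $M^2+1$ of the Hermitian matrices $\mathbf a_i\mathbf a_i^H$ satisfy a nontrivial real relation $\sum_iz_i\mathbf a_i\mathbf a_i^H=0$. Scale it so that $\|z\|_\infty=1$ and $z_j=-1$ for some $j$. Let $p_j=1$, let $p_i=2$ on the other chosen columns, and let $p_i=0$ elsewhere. Then $p$ and $p+z$ have the required properties. ∎

**Corollary 1.** *Let $3M'\le D\le M'^2$ and $\delta\le1/8$, and let $\gamma$ be any power profile of length $D$. Suppose that some $M'\times N$ matrix and some decoder succeed on all of $\mathcal C(\gamma)$, with error probability at most $\delta$, using $L'$ snapshots. If $M=\lceil2\Lambda M'\rceil\le N$, then the matrix and decoder of Theorem 1 do so with any $L\ge12\Lambda L'$ snapshots.*

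*Proof.* For $p\in\mathcal C(\gamma)$ we have $P_{\lfloor M/\Lambda\rfloor}(p)\le P_{2M'}(\gamma)$. Also $P_{2M'}(\gamma)\ge M'\tau$, $D\le M^2/\Lambda$, and $\log(1/\delta)\le3\log(1/4\delta)$. Combine Theorems 1 and 2(a). ∎

The competing matrix may be tailored to the profile, while ours depends only on $M$ and $N$.

When the powers are within a constant factor of $\tau$, no extra sensors are needed for the comparison. For $3M\le D\le M^2/\Lambda$, the optimal snapshot count is then $(D/M)^2\log(1/\delta)$ up to a factor $O(\Lambda)$, for $\delta\le1/8$. This also determines, to the same accuracy, the best exponent in the exponential error bound of [1].

## 6. CONCLUSION AND FUTURE WORK

In the noiseless Gaussian model, one deterministic matrix recovers every support of up to $M^2/\Lambda$ sources. Its snapshot count is governed by the power outside the strongest $\lfloor M/\Lambda\rfloor$ sources. In the range of Corollary 1, no matrix does substantially better with about $2\Lambda$ times fewer sensors. The loss $\Lambda$ is polylogarithmic for 0/1 matrices. For linear arrays it is $M^{o(1)}$ whenever $N$ is polynomial in $M$.

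The factor $\Lambda$ in our proof is far too large for arrays of practical size, so we report no simulations. We have not treated sensor noise or off-grid sources, and our sensor positions need not be multiples of half a wavelength. It remains open whether an explicit linear array can attain a polylogarithmic loss, and whether a constant fraction of $M$ strong sources can be ignored.
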